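# Analytic Properties That Only Discontinuous Scores Elicit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard method for deciding whether a vector-valued property is elicitable differentiates an unknown scoring rule. We show that this can miss every score there is. We construct an explicit real-analytic, identifiable, two-dimensional property of the full-support distributions on four outcomes which is elicitable, but only by scores that are discontinuous on a dense set of reports. No relabeling of the reports into a σ-compact metric space yields a continuous score. Among analytic submersions with convex maximal level sets, such examples exist in dimension $k$ on $n$ outcomes exactly when $2\le k\le n-2$.

We also give a property with a polynomial identification function whose scores must jump along a segment, which refutes a conjecture of Frongillo and Kash. Further polynomial examples separate every finite order of differentiability from the next. In the positive direction, an elicitable analytic submersion with convex maximal level sets always has analytic scores locally, near each point of a dense open set.

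**Keywords:** Elicitation, proper loss, identification function, Osband's principle, convex entropy.

## 1. Introduction

A property of a distribution is elicitable if it is the unique maximizer of an expected score. The definition does not say how the score depends on the report, but the main tool for studying it does. The principle of Osband (1985), extended by Fissler and Ziegel (2016), writes the gradient of a smooth score as a matrix times an identification function. Symmetry of the Hessian then constrains that matrix. This argument has produced identifiable properties with no smooth score, such as Example 1 of Frongillo and Kash (2015) and the systemic risk measures of Fissler and Hoga (2022).

There are good reasons to regard smoothness as a convenience. For real-valued properties, under mild conditions, one builds a score by integrating an identification function (Lambert et al., 2008; Steinwart et al., 2014). Frongillo and Kash (2015) characterize the scores for expectations and their ratios without differentiability, and there the nonsmooth scores always come alongside smooth ones. They suggest that Alexandrov's theorem should also remove differentiability from their result on expectiles. Their Conjecture 19 proposes that a smooth property with convex maximal level sets, if elicitable at all, is elicited by the integral of a particular identification function.

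Two later results point the same way. A continuous expected score forces a bounded property to be continuous along mixtures (Bellini and Bignozzi, 2015; Fissler and Ziegel, 2019), which invites a converse. Closest to our work, Jia (2026) proves a lower bound for central moments with no regularity assumption on the loss. That proof shows that the supporting hyperplanes of the optimal expected score locally form a $C^1$ manifold. This does not give a $C^1$ score because, as Jia notes, several hyperplanes may belong to one level set.

We prove that this last possibility can be unavoidable, on a dense set of level sets, even for an analytic property. To our knowledge, no smooth elicitable property on finitely many outcomes was previously known to require even one discontinuity.

The mechanism is as follows. For properties computed in two stages, one slope of the score must stay constant along certain curves in the report space, which we call tracks. Strict propriety makes this slope increase from each track to the next. Tracks can merge at a singular point, and the increase across the merged tracks then becomes a jump.

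Call a property *regular* if it is a smooth submersion with convex maximal level sets. Our results are:

1. An analytic regular property on the open simplex over four outcomes that is elicitable, but only by densely discontinuous scores (Theorem 9). Links into σ-compact spaces do not restore continuity (Corollary 10).
2. The exact dimensions in which this happens (Corollary 11).
3. Properties with polynomial identification functions that have no continuous score, or have a $C^\ell$ score and no $(\ell+1)$-times differentiable one (Proposition 8 and Theorem 12).
4. A limit on such examples: elicitable analytic regular properties have analytic scores locally on a dense open set (Theorem 13).

Proofs not given in the text are in Appendix A.

## 2. Background

### 2.1. Properties and scores

Let $\Omega=\{1,\dots,n\}$, and let $\mathcal P$ be an open convex subset of the simplex of full-support distributions on $\Omega$. Smooth means $C^\infty$, and analytic means real-analytic.

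**Definition 1** *A* property *is a surjection $\Gamma:\mathcal P\to\mathcal R\subseteq\mathbb R^k$. It is* regular *if it is a smooth submersion and each level set $\Gamma_r$ is the intersection of $\mathcal P$ with an affine subspace. A score $\mathsf S:\mathcal R\times\Omega\to\mathbb R$* weakly elicits *$\Gamma$ if $\Gamma(p)$ maximizes $\mathsf S(r,p)=\mathbb E_p[\mathsf S(r,\omega)]$ over $r$ for each $p\in\mathcal P$. It* elicits *$\Gamma$ if this maximizer is always unique.*

Regular properties satisfy condition (12) of Frongillo and Kash (2015). A score is continuous, or differentiable, at $r$ if every $\mathsf S(\cdot,\omega)$ is.

We use the change of variables from their treatment of ratios of expectations. Let $b,\phi_1,\dots,\phi_{n-1}$ be a basis of $\mathbb R^\Omega$ with $\mathbb E_p[b]>0$ on $\mathcal P$. Then $t=\mathbb E_p[\phi]/\mathbb E_p[b]$ is an analytic diffeomorphism from $\mathcal P$ onto an open convex set $\mathcal T\subseteq\mathbb R^{n-1}$ of *types*, and $\mathsf S(r,p)/\mathbb E_p[b]$ is affine in $t$. We may therefore work with properties on $\mathcal T$ and scores $\mathsf S(r,t)$ affine in $t$. This changes neither the maximizers nor the smoothness in $r$.

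### 2.2. Normal form

We label each level set by the point where it crosses a fixed affine slice. Jia (2026) uses the same coordinates locally.

**Definition 2** *Let $\mathcal T\subseteq\mathbb R^k\times\mathbb R^d$ be open and convex, with points $t=(a,z)$. A regular property $\Gamma:\mathcal T\to\mathcal R$ is in* normal form, *with smooth* flux *$F:\mathcal R\to\mathbb R^{k\times d}$, if $\mathcal R=\{r:(r,0)\in\mathcal T\}$ and*
$$\Gamma(a,z)=r\iff V(r,t):=a-r-F(r)z=0.\tag{1}$$

Thus $V$ is an identification function. Write $F_j$ for the columns of $F$, and put
$$M(r,z)=I+\textstyle\sum_j z_j\,DF_j(r).$$
Differentiating $\Gamma(r+F(r)z,z)=r$ shows that $M(r,z)$ is invertible whenever $(r+F(r)z,z)\in\mathcal T$. Conversely, suppose that for each type the equation $V=0$ has a unique solution in $\mathcal R$, and that $M$ is invertible there. By the implicit function theorem the solution is a property in normal form, and it is analytic if $F$ is.

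**Lemma 3** *Let $F$ be smooth near $r_0$, with $\|F(r_0)\|<1$. For all small $\delta>0$, it is the flux of a property in normal form on*
$$\mathcal T_\delta(r_0)=\{(a,z):|a-r_0|+|z|<\delta\}.$$
*Near any type, every regular property has this form with $r_0=0$ and $F(0)=0$, after an affine change of types and a diffeomorphism of reports. Both statements preserve analyticity.*

**Proof** For small $\delta$ and $(a,z)\in\mathcal T_\delta(r_0)$, the map $r\mapsto a-F(r)z$ is a contraction from the closed $\delta$-ball about $r_0$ into the open ball. This gives a unique solution, with $M$ invertible.

For the second statement, put the given type at the origin and its level set in $\{a=0\}$. Then $\Gamma(\cdot,0)$ is a local diffeomorphism, which we use to relabel reports. The level set through $(r,0)$ is given by (1) with $F(r)=-(D_a\Gamma)^{-1}D_z\Gamma$, evaluated at $(r,0)$. ■

We write $\mathcal T_\delta$ for $\mathcal T_\delta(0)$. Being bounded, it is an affine image of an open convex set of distributions on $k+d+1$ outcomes.

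### 2.3. Saddle-nodes

We need one classical fact about planar vector fields. Here $O_i$ denotes terms of order at least $i$ at the origin.

**Theorem 4 (Dumortier et al., 2006, Theorem 2.19)** *Consider an analytic vector field*
$$Z=(c_1s^2+c_2u^2+O_3)\,\partial_s+(c_3u+O_2)\,\partial_u,\qquad c_1,c_2,c_3>0.$$
*Near the origin, the nonconstant orbits that tend to it in forward or backward time are:*

*(a) the two halves of an analytic curve $s=c_2u^2/(2c_3)+O(u^3)$;*

*(b) infinitely many other orbits in $s>0$;*

*(c) exactly one orbit in $s<0$.*

*Each orbit in (b), together with the origin and the orbit in (c), is locally the graph of a smooth function $u(s)$.*

The curve in (a) is the strong unstable manifold. Its coefficient follows by substituting $s=cu^2+O(u^3)$ into $Z$. The smooth graphs are the center manifolds.

## 3. Scores without derivatives

The Hessian of a convex function $g$ is a matrix of measures. It therefore makes sense to require, in the sense of distributions, that
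$$\nabla^2g\;DF_j\ \text{ is symmetric for } j=1,\dots,d.\tag{2}$$
This condition describes elicitation with no assumption on the score.

**Theorem 5** *Let $\Gamma$ be in normal form with flux $F$. Every score that weakly elicits $\Gamma$ has the form*
$$\mathsf S(r,t)=g(r)+q(r)\cdot z+\xi(r)\cdot V(r,t),\tag{3}$$
*where $g$ is a convex solution of (2) on $\mathcal R$, $\xi(r)\in\partial g(r)$, and $q$ is locally Lipschitz with $\nabla q_j=DF_j^\top\nabla g$ almost everywhere. Conversely, every convex solution of (2) arises from a weakly eliciting score. Such a score elicits $\Gamma$ if and only if $g$ is strictly convex. It is continuous at $r$ if and only if $g$ is differentiable at $r$.*

Where $g$ is smooth, (3) gives $\nabla_r\mathsf S=\nabla^2g\,V$, which is Osband's principle. Equation (2) is the classical condition for $g$ to be an entropy of the system of conservation laws with fluxes $F_j$ (Godunov, 1961; Friedrichs and Lax, 1971). For $d=1$, the correspondence between such systems and families of lines is due to Agafonov and Ferapontov (1996).

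As a first application, take the property $(t_1+f(t_3)t_2,\;t_3)$ from Example 1 of Frongillo and Kash (2015). With $a=(t_1,t_3)$ and $z=t_2$, its flux is $(-f(r_2),0)$, and (2) reads $f'(r_2)\,\partial_1^2g=0$. For smooth nonconstant $f$ there is no strictly convex solution, so no score of any kind elicits the property. Their differentiability assumption is thus unnecessary in that example. We now turn to similar properties for which it changes the answer.

## 4. Two-stage properties

### 4.1. Tracks

Let $k=2$ and $d=1$, so there are four outcomes, and write $r=(x,y)$. Let $\Gamma$ be in normal form with flux
$$F(x,y)=(\lambda(x),\psi(x,y)),$$
defined and smooth on a strip $J\times\mathbb R\supseteq\mathcal R$, where $J$ is an open interval. One computes $\Gamma$ by solving $a_1=x+z\lambda(x)$ for $x$, and then $a_2=y+z\psi(x,y)$ for $y$.

Put $m=\lambda'$ and $W=my-\psi$. Equation (2) becomes a transport equation for the slope $g_y$:
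$$Xg_y=0,\qquad X=W_y\,\partial_x+\psi_x\,\partial_y.\tag{4}$$
We impose the following condition.

$$\text{Condition:}\quad\begin{array}{l}m'\le0;\quad W_y\ge0,\text{ with isolated zeros};\\ |y|\le C(1+|W|),\text{ with }C\text{ locally uniform in }x.\end{array}\tag{5}$$

Call the zeros of $W_y$ *nodes*. Each $W(x,\cdot)$ is an increasing homeomorphism of $\mathbb R$, and its inverse $Y(x,w)$ is jointly continuous. A *track* is a continuous function $h:J\to\mathbb R$ for which $w(x)=W(x,h(x))$ solves
$$w'=m'(x)\,Y(x,w).$$
Away from nodes this is the smooth equation $W_yh'=\psi_x$, so tracks follow the orbits of $X$.

By Peano's theorem and the growth bound in (5), a local solution passes through every point, and every local solution extends to a track. Since $m'\le0$ and $Y$ increases in $w$, any two tracks satisfy
$$|w_1(x)-w_2(x)|\ \text{ is nonincreasing in }x.\tag{6}$$
Tracks can therefore merge as $x$ increases, but they cannot separate or cross. Our key lemma says that merging forces a kink.

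**Lemma 6** *Assume (5), and let $g$ be a strictly convex solution of (4) on $\mathcal R$. Let $x_0<x_1$, and let $h_1,h_2$ be tracks whose graphs over $[x_0,x_1]$ lie in $\mathcal R$. If $h_1(x_0)<h_2(x_0)$ and $h_1(x_1)=h_2(x_1)=y_1$, then $g$ is not differentiable at $(x_1,y_1)$.*

Merging does not rule out elicitation, however. Call a track *tame* if it is $C^1$ and its derivative is locally absolutely continuous. We sum one kink for each of many tracks, in the spirit of the threshold scores of Schervish (1989).

**Lemma 7** *Assume (5). If the union of the graphs of the tame tracks is dense in $J\times\mathbb R$, then $\Gamma$ is elicitable.*

**Proof** For a tame track $h$, choose $K$ with $K''=|h''|$. Both $K$ and $K-h$ are convex, so
$$g_h(x,y)=\max\{K(x),\;K(x)-h(x)+y\}$$
is convex. Its $y$-derivative is $\mathbb 1_{y>h(x)}$. Applying $X$ to this derivative gives the measure $(\psi_x-W_yh')\,dx$ on the graph of $h$, which is zero. Hence $g_h$ solves (4).

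Choose tame tracks $h_1,h_2,\dots$ through a countable dense set of points. The growth bound in (5) bounds $w'$ locally uniformly, so the values $h_i(x)$ are dense in $\mathbb R$ for every fixed $x$. Choose $\epsilon_i>0$ small enough that
$$g=x^2+\textstyle\sum_i\epsilon_i\,g_{h_i}$$
converges locally uniformly. Then $g$ is a convex solution of (4).

If $g$ were affine on a segment, each summand would be affine there. The term $x^2$ excludes nonvertical segments, and every vertical segment contains a kink of some $g_{h_i}$. So $g$ is strictly convex, and Theorem 5 applies. ■

One node already gives a polynomial example.

**Proposition 8** *For all small $\delta>0$, the property on $\mathcal T_\delta$ with flux*
$$F(x,y)=-\left(x^2/2,\;\;xy+x^2y+y^3\right)$$
*is elicitable. Every score that elicits it is discontinuous at each report $(x,0)$ with $0\le x<\delta$.*

**Proof** Here $m=-x$ and $W=x^2y+y^3$, so (5) holds with $J=\mathbb R$ and the origin is the only node. With $s=-x$ and $u=y$,
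$$-X=(s^2+3u^2)\,\partial_s+(1-2s)u\,\partial_u.$$
By Theorem 4, all tracks are smooth except the two that reach the origin along the curve in (a). Lemma 7 gives elicitability. Infinitely many tracks reach the origin from the left, and by (6) they all continue along the track $y=0$. Lemma 6 and Theorem 5 give the discontinuities. ■

This refutes Conjecture 19 of Frongillo and Kash (2015). Indeed, integrating any continuous identification function along segments from a base report produces a continuous score, so no other continuous choice would repair the conjecture.

Nor does the example depend on $\mathcal P$ being open. Restrict it to a closed tetrahedron with the origin in its interior, and identify that tetrahedron with the full simplex. The tetrahedron contains a smaller $\mathcal T_{\delta'}$, so every eliciting score is still discontinuous.

### 4.2. Dense discontinuities

Each node of this kind sends a curve of discontinuities to its right. We now place nodes so that these curves are dense.

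Let $\sigma(s)=s-\sin s$. For $x\in(0,1)$, define the positive analytic functions
$$\theta=\sigma(1/x),\qquad N=\sigma(\theta),\qquad m=1-e^{-\theta},$$
and set
$$\lambda(x)=\int_0^x m,\qquad \psi(x,y)=m\cos^2(\theta/2)\,\frac{\sin(Ny)}{N}.$$
For a full-support distribution $p$ on four outcomes, let $\Gamma^*(p)$ be the solution $(x,y)\in(0,1)\times(0,\infty)$ of
$$\begin{aligned}p_1&=(p_1+p_2+p_3)\,x+(p_2-p_3)\,\lambda(x),\\ p_4&=(p_1+p_2+p_3)\,y+(p_2-p_3)\,\psi(x,y).\end{aligned}\tag{7}$$

**Theorem 9** *Equations (7) define an analytic regular property $\Gamma^*$ on the open simplex over four outcomes, with an analytic identification function. It is elicitable. For every score that elicits it, every nonempty open set of reports contains an arc of discontinuities.*

**Proof** *Normal form.* Put $(a_1,a_2,z)=(p_1,\,p_4,\,p_2-p_3)/(p_1+p_2+p_3)$. The type space is
$$\mathcal T=\{a_1>0,\ a_2>0,\ a_1+|z|<1\},$$
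and its slice at $z=0$ is $\mathcal R=(0,1)\times(0,\infty)$.

We have $0<\lambda'<1$ and $|\psi_y|<1$. Hence $x+z\lambda(x)$ has positive derivative, and it rises from $0$ to at least $1-|z|>a_1$. Likewise $y+z\psi(x,y)$ has derivative at least $1-|z|$ in $y$, and it rises from $0$ to $\infty$. So (7) has a unique solution, at which $M$ is triangular with positive diagonal. Thus $\Gamma^*$ is analytic and in normal form.

*Nodes.* Since $\theta$ decreases in $x$, we have $m'\le0$. Also $|W-my|\le1/N$, and
$$W_y=m\left(1-\cos^2(\theta/2)\cos(Ny)\right)\in[0,2].$$
The function $\sigma$ is strictly increasing and fixes each multiple of $2\pi$. The nodes are therefore the points
$$(x_j,\;i/j),\qquad x_j=\frac1{2\pi j},\quad j\ge1,\quad i\in\mathbb Z.$$
Condition (5) holds with $J=(0,1)$.

Regard $m$ and $\psi$ as analytic functions of $(\theta,y)$. Off the lines $x=x_j$ we have $\theta'(x)\neq0$, and $X=\theta'(x)Z$ with $Z=W_y\,\partial_\theta+\psi_\theta\,\partial_y$. At a node, put $s=\theta-2\pi j$ and $u=y-i/j$. Then $N=2\pi j+O(s^3)$ and $Ny=2\pi i+2\pi ju+O(s^3)$. It follows that $\psi=m(\theta)u+O_3$, and
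$$W_y=(1-e^{-2\pi j})\left(s^2/4+2\pi^2j^2u^2\right)+O_3,\qquad \psi_\theta=e^{-2\pi j}u+O_2.$$
So Theorem 4 applies to $Z$. The side $s>0$ is the side $x<x_j$, so infinitely many tracks enter each node from the left.

*Elicitability.* We show that every track is tame. A track is smooth away from nodes, and it meets finitely many nodes over any compact interval. Near a node,
$$s=\sigma(1/x-2\pi j)=(x_j-x)^3\kappa(x)$$
with $\kappa$ analytic and positive.

A track arriving along an orbit of type (b) is a smooth function of $s$, hence of $x$. A track arriving along type (a) is an analytic function of $\sqrt s$ on the left and a smooth function of $s$ on the right. In that case $h'\to0$ from both sides and $h''=O(|x-x_j|^{-1/2})$, which is integrable. So every track is tame, and Lemma 7 shows that $\Gamma^*$ is elicitable.

*Discontinuities.* Fix $\bar x\in(0,1)$ and $0<y_1<y_2$. Take tracks $h_1,h_2$ through $(\bar x,y_1)$ and $(\bar x,y_2)$, and let $c=W(\bar x,y_2)-W(\bar x,y_1)>0$. The zero function is also a track. By (6) and $W_y\le2$,
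$$h_1(x)>0\quad\text{and}\quad h_2(x)-h_1(x)\ge c/2\qquad\text{for all }x\le\bar x.$$
Choose $j$ with $x_j<\bar x$ and $1/j<c/2$. Some node on the line $x=x_j$ then lies strictly between the two tracks.

Take two tracks that enter this node along different orbits. They differ, and lie in $\mathcal R$, just to the left of $x_j$. By (6), on $[x_j,\bar x]$ they coincide and stay between $h_1$ and $h_2$. By Lemma 6 and Theorem 5, every eliciting score is discontinuous along their common graph. This arc ends on the segment $\{\bar x\}\times[y_1,y_2]$, which was arbitrary. ■

The discontinuities could not have been made two-dimensional. The kinks of a convex function on the plane lie on countably many Lipschitz curves (Zajíček, 1979), so by Theorem 5 the discontinuities do too.

One might hope to remove the jumps with a link function, perhaps a discontinuous one into a larger space. This fails for all the usual report spaces, including every open or closed subset of a Euclidean space. The obstruction thus lies in the partition into level sets.

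**Corollary 10** *Let $\hat{\mathcal R}$ be a σ-compact metric space and $L:\mathcal R\to\hat{\mathcal R}$ any injection. No continuous score on $\hat{\mathcal R}$ has $L(\Gamma^*(p))$ as its unique maximizer for every $p$.*

**Proof** Suppose $\hat{\mathsf S}$ is such a score. Then $\mathsf S(r,\cdot)=\hat{\mathsf S}(L(r),\cdot)$ elicits $\Gamma^*$. Let $g$ be its convex function from Theorem 5. Cover $\hat{\mathcal R}$ by compact sets $K_1,K_2,\dots$, and let $C_i=L^{-1}(K_i)$.

Suppose $r_l\in C_i$ and $r_l\to r\in\mathcal R$. Any limit point $\hat r\in K_i$ of $L(r_l)$ satisfies
$$\hat{\mathsf S}(\hat r,(r,0))=\lim g(r_l)=g(r),$$
so $\hat r=L(r)$ by uniqueness. Thus $C_i$ is closed in $\mathcal R$, and $L$ is continuous on it. By Baire's theorem some $C_i$ has nonempty interior. The score $\mathsf S$ is continuous there, contradicting Theorem 9. ■

Two dimensions and four outcomes are both the fewest possible.

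**Corollary 11** *If $k\in\{1,n-1\}$, every regular $k$-dimensional property on $n$ outcomes is elicited by a smooth score. If $2\le k\le n-2$, some analytic regular $k$-dimensional property on the open simplex is elicitable, but only by scores that are discontinuous on a dense set.*

## 5. How much smoothness survives

### 5.1. Properties with a single score

In Section 4, the first coordinate can be elicited smoothly on its own, so there are useful smooth scores that weakly elicit the pair. With a fifth outcome even this can fail. The same construction separates all finite orders of differentiability.

**Theorem 12** *Let $k=d=2$, and let $\delta>0$ be small enough for Lemma 3 to apply to the flux in question.*

*(a) The property on $\mathcal T_\delta$ with flux*
$$F(r)z=|r|^4z+2(1+|r|^2)(z\cdot r)\,r$$
*is elicitable, but every continuous score that weakly elicits it is independent of the report.*

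*(b) For each integer $\ell\ge0$, the property on $\mathcal T_\delta$ with quadratic flux*
$$F(r)z=(\ell+\tfrac12)|r|^2z+2(z\cdot r)\,r$$
*is elicited by a $C^\ell$ score, and by no $(\ell+1)$-times differentiable score.*

In both cases the score is unique away from $r=0$, up to scaling and terms independent of the report. Unlike Corollary 10, this theorem concerns the given labeling of reports.

### 5.2. Analytic scores exist locally

The jumps in Theorem 9 are mostly caused by distant nodes. Something of this kind is necessary, because an analytic property cannot require nonsmooth scores on every small neighborhood separately.

**Theorem 13** *Let $\Gamma$ be analytic, regular and elicitable, in any dimension. Every nonempty open subset of $\mathcal P$ contains a nonempty open convex set on which the restriction of $\Gamma$ is elicited by an analytic score. This score can be chosen so that $\nabla_r^2\mathsf S(r,p)$ is negative definite at $r=\Gamma(p)$.*

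This tells us when a differential argument against an analytic regular property is conclusive. If it excludes smooth scores on all open convex subsets of some open region, then it excludes all scores. If it only excludes a smooth score on the whole domain, the property may still be elicitable.

Theorem 9 uses infinitely many nodes accumulating at the boundary, while our polynomial examples force jumps on a segment or at a point. We leave open whether the two features can be combined.

**Question 1** *Is there an elicitable regular property, with a polynomial identification function, all of whose eliciting scores are discontinuous on a dense set?*

## Appendix A. Omitted material

### Proof of Theorem 5

**Proof** *Necessity.* Let $\mathsf S$ weakly elicit $\Gamma$. Each affine function $\mathsf S(r,\cdot)$ can be written uniquely in the form (3), which defines $g$, $q$ and $\xi$. The function
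$$G(t)=\sup_r\mathsf S(r,t)=\mathsf S(\Gamma(t),t)$$
is finite and convex, hence locally Lipschitz. It satisfies
$$G(r+F(r)z,\,z)=g(r)+q(r)\cdot z.\tag{8}$$
In particular $g=G(\cdot,0)$ is convex, $\xi(r)\in\partial g(r)$, and $q$ is locally Lipschitz.

Restrict $r$ to a relatively compact ball and fix a small $z$. The vector $\xi(r)$ is a subgradient of $G(\cdot,z)$ at $r+F(r)z$. Since $r\mapsto r+F(r)z$ is a local diffeomorphism, $\xi(r)$ is the gradient there for almost every $r$. The chain rule in (8) gives $\nabla(g+q\cdot z)=M^\top\xi$ almost everywhere.

Comparing $z=0$ with small multiples of the coordinate vectors gives $\nabla q_j=DF_j^\top\nabla g$. As distributions,
$$\partial_l(DF_j^\top\nabla g)_i-\partial_i(DF_j^\top\nabla g)_l=(\nabla^2g\,DF_j)_{li}-(\nabla^2g\,DF_j)_{il}.\tag{9}$$
The left side vanishes for a gradient, which proves (2).

*Sufficiency.* Let $g$ be a convex solution of (2). By (9) and the Poincaré lemma on the convex set $\mathcal R$, there are functions $q_j$ with $\nabla q_j=DF_j^\top\nabla g$. They are locally Lipschitz because their gradients are locally bounded. The pair $(r,z)$, with $r=\Gamma(t)$, is a smooth coordinate system on $\mathcal T$. So (8) defines a locally Lipschitz function $G$, which we claim is convex.

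In these coordinates, a constant direction $(\alpha,\zeta)$ in type space becomes the smooth vector field $(\eta,\zeta)$, where $\eta=M^{-1}(\alpha-F\zeta)$. The derivative of $G$ in this direction is
$$\eta\cdot M^\top\nabla g+\zeta\cdot q=(\alpha-F\zeta)\cdot\nabla g+\zeta\cdot q.\tag{10}$$
The right side depends only on $r$. Its distributional gradient is $\nabla^2g\,(\alpha-F\zeta)$, since the terms containing $DF$ cancel. The second directional derivative of $G$ is therefore $\eta^\top\nabla^2g\,M\eta$.

Write $\nabla^2g=H\nu$, with $\nu$ a positive measure and $H(r)$ positive semidefinite. By (2), for $\nu$-almost every $r$ the matrix $H(r)M(r,z)$ is symmetric for all $z$. Convexity of $\mathcal T$ makes $M(r,\tau z)$ invertible for $0\le\tau\le1$. The symmetric matrices $H(r)M(r,\tau z)$ then have constant rank in $\tau$, hence constant signature. They are positive semidefinite at $\tau=0$, and so also at $\tau=1$. All second directional derivatives of $G$ are thus nonnegative distributions, and $G$ is convex.

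By (10), for $r$ in a set of full measure the affine function (3) with $\xi(r)=\nabla g(r)$ is tangent to $G$. It therefore lies below $G$. For any other $r$, let $\xi(r)$ be a limit of these gradients along a sequence tending to $r$. The inequality $\mathsf S(r,\cdot)\le G$ passes to the limit. Equality holds on $\Gamma_r$ by (8), so $\mathsf S$ weakly elicits $\Gamma$.

*Strictness.* If $\mathsf S$ elicits $\Gamma$, then at every $r$ some supporting hyperplane touches $g$ only at $r$. Hence $g$ is strictly convex.

Conversely, let $g$ be strictly convex, and suppose $\mathsf S(r,t)=G(t)$ with $\Gamma(t)=r'$. On the relatively open set $\Gamma_{r'}$, the function $G-\mathsf S(r,\cdot)$ is affine and nonnegative, and it vanishes at $t$. It therefore vanishes at $(r',0)$. This says $g(r')=g(r)+\xi(r)\cdot(r'-r)$, so $r'=r$.

*Continuity.* By (3), $\mathsf S$ is continuous at $r$ exactly when $\xi$ is. Every selection of subgradients is continuous at a point of differentiability. Conversely, the directional derivatives of $g$ satisfy $g'(r;e)=\lim_{\tau\downarrow0}\xi(r+\tau e)\cdot e$. If $\xi$ is continuous at $r$, these are linear in $e$, so $g$ is differentiable at $r$. ■

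### Proof of Lemma 6

**Proof** Let $v^+$ and $v^-$ be the right and left derivatives of $g$ in $y$. By convexity, $v^+$ is jointly upper semicontinuous and is right-continuous in $y$. Likewise $v^-$ is jointly lower semicontinuous and is left-continuous in $y$. We show that, along any track in $\mathcal R$, $v^+$ is nondecreasing and $v^-$ is nonincreasing.

Near a point that is not a node, choose a smooth first integral $u$ of $X$ with $u_y>0$. In the coordinates $(x,u)$, equation (4) says that $g_y=f(u)$ almost everywhere for some function $f$. By convexity we may take $f$ nondecreasing. Hence
$$g(x,y)-g(x,y')=\int_{y'}^yf(u(x,\tau))\,d\tau$$
for almost every $x$, and by continuity for every $x$. So $v^+$ and $v^-$ are the right and left limits of $f$ at $u(x,y)$. Both are therefore constant along tracks between nodes.

Now let a track $h$ pass through a node $(x_*,y_*)\in\mathcal R$. Let $c_-$ and $c_+$ be the constant values of $v^+$ on $h$ just to the left and right of the node. Upper semicontinuity gives $c_-\le v^+(x_*,y_*)$.

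To find $c_+$, take a neighborhood of the node in $\mathcal R$ that contains no other node, and fix $x>x_*$ close to $x_*$. Let $h_\epsilon$ be a track through $(x_*,y_*+\epsilon)$. By (6), $h_\epsilon\ge h$ on $[x_*,x]$, and $h_\epsilon\to h$ uniformly there as $\epsilon\downarrow0$. For small $\epsilon$ this part of $h_\epsilon$ meets no node, so
$$v^+(x,h_\epsilon(x))=v^+(x_*,y_*+\epsilon).$$
Right-continuity in $y$ gives $c_+=v^+(x_*,y_*)\ge c_-$.

A compact piece of a track contains finitely many nodes, so $v^+$ is nondecreasing along it. The argument for $v^-$ is symmetric. Strict convexity on the line $x=x_0$ now gives
$$v^-(x_1,y_1)\le v^-(x_0,h_1(x_0))<v^+(x_0,h_2(x_0))\le v^+(x_1,y_1).$$
So $g$ is not differentiable at $(x_1,y_1)$. ■

### Proof of Corollary 11

**Proof** If $k=n-1$, the level sets are points and $\Gamma$ is a diffeomorphism. Compose the quadratic score with $\Gamma^{-1}$.

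If $k=1$, we use the construction of Lambert et al. (2008). Let $V(r,\cdot)$ be the affine function with unit gradient that vanishes on $\Gamma_r$ and increases in the direction of $\nabla\Gamma$ there. It is smooth in $r$ because $\Gamma$ has smooth local sections. The function $\Gamma-r$ has no zero on either convex side of $\Gamma_r$, so $V(r,t)$ has the sign of $\Gamma(t)-r$. Hence $\int_{r_0}^rV(\tau,t)\,d\tau$ is a smooth eliciting score.

For $2\le k\le n-2$, add to the types of Theorem 9 the coordinates $p_i/(p_1+p_2+p_3)$ for $i=5,\dots,n$. Append $k-2$ of these to $\Gamma^*$. The resulting property is analytic and regular, and it is elicited by adding quadratic scores for the appended coordinates.

Given any score that elicits it, fix the new type coordinates at any values, and fix the appended reports at their true values. What remains is a score eliciting $\Gamma^*$. By Theorem 9 the discontinuities are dense in each such slice of the report space, hence in the whole space. ■

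### Proof of Theorem 12

**Proof** Write $\rho=|r|$. Both fluxes have the form $F(r)z=A(\rho)z+B(\rho)(z\cdot r)r$. For $r\ne0$, use the orthonormal frame $e=r/\rho$, $e^\perp$. The matrices $\sum_jz_jDF_j(r)$ for $z=e$ and $z=e^\perp$ are
$$\begin{pmatrix}A'+B'\rho^2+2B\rho&0\\0&B\rho\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&B\rho\\A'&0\end{pmatrix}.$$
In both cases $A'>0$, $B>0$ and $B'\ge0$. So on the punctured disc, (2) is equivalent to the following conditions on the entries of $\nabla^2g$ in this frame:
$$H_{12}=0,\qquad B\rho\,H_{11}=A'H_{22}.\tag{11}$$

A radial function $g_0=\varphi(\rho)$ has Hessian $\operatorname{diag}(\varphi'',\varphi'/\rho)$. It satisfies (11) when $B\rho^2\varphi''=A'\varphi'$. This holds for
$$\text{(a)}\ \ \varphi=\rho+\rho^3/3,\qquad\quad\text{(b)}\ \ \varphi=\frac{\rho^{1+\beta}}{1+\beta},\quad\beta=\ell+\tfrac12.$$
Each $g_0$ is strictly convex. Its gradient is bounded near the origin of the plane, so its Hessian has no atom there. Hence $g_0$ solves (2) on the whole disc, and the property is elicitable by Theorem 5.

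Now let $g$ be any convex solution. On the punctured disc, (11) gives $\nabla^2g=fH^0$ for a scalar distribution $f$, where $H^0=\nabla^2g_0$ is smooth and positive definite. In Cartesian coordinates, symmetry of third derivatives gives
$$(\partial_lf)\,H^0_{ij}=(\partial_jf)\,H^0_{il}.$$
Multiplying by $((H^0)^{-1})_{ij}$ and summing over $i,j$ gives $2\partial_lf=\partial_lf$. So $f$ is a constant $c\ge0$ on the connected punctured disc. By continuity, $g-cg_0$ is affine on the whole disc.

For $g_0$, direct differentiation shows that we may take $q=B\rho\varphi'\,r$. By (3), up to a term independent of the report, every weakly eliciting score therefore equals
$$c\left[\varphi(\rho)+\varphi'(\rho)\,\frac r\rho\cdot\big(a-r-A(\rho)z\big)\right]\qquad\text{for }r\ne0.\tag{12}$$
If $c=0$, then $g$ is affine and the score is independent of the report, including at $r=0$. If $c>0$ in case (a), then $g$ has a kink at the origin, so the score is discontinuous. This proves (a).

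In case (b), $g$ is differentiable, so the score is continuous. The coefficients of (12) are smooth away from the origin and positively homogeneous of degree at least $\beta>\ell$. Hence the score is $C^\ell$. An eliciting score has $c>0$, and along the positive first axis its coefficient of $a_1$ is $c\,r_1^{\ell+1/2}$ plus a constant. This is not $\ell+1$ times differentiable at zero. ■

### Proof of Theorem 13

We use the following form of the existence theory of Riquier (1910) and Janet (1929).

*Consider finitely many homogeneous linear partial differential equations in one unknown, with analytic coefficients on an open set. There are a smaller open ball $U$ and finitely many equations of order at most two on $U$ with the following properties. Each is a combination, with analytic coefficients, of the given equations and their derivatives. Every 2-jet at a point of $U$ that satisfies them is the 2-jet of a local analytic solution of the given system.*

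To obtain this form, complete the system to a passive orthonomic one for a ranking of derivatives that refines their order. Choose $U$ to avoid the zeros of the finitely many coefficients by which one divides. The equations in question express the principal derivatives of order at most two in terms of the parametric ones. Riquier's theorem allows the latter to be prescribed freely, with all higher parametric derivatives set to zero.

**Proof** By Lemma 3, within the given open set we may assume that $\Gamma$ is in normal form on some $\mathcal T_\delta$, with analytic flux satisfying $\|F\|<1$. Theorem 5 provides a strictly convex solution $g$ of (2).

Apply the fact above to (2). Since affine functions are solutions, the resulting equations have no lower-order terms. They read
$$\langle E_i(r),\nabla^2u\rangle=0$$
for analytic symmetric matrices $E_i$ on a ball $U$. They were obtained by differentiation and multiplication by analytic functions, so $g$ satisfies them as a distribution.

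We claim that at some $r_0\in U$ a positive definite matrix is orthogonal to every $E_i(r_0)$. Suppose not. By separation, at each $r\in U$ some combination $C(r)=\sum_i\gamma_iE_i(r)$ is nonzero and positive semidefinite.

The coefficients $\gamma_i$ can be chosen as semialgebraic functions of the tuple $(E_i)$. Such functions are analytic on each cell of a finite partition into analytic submanifolds (Bochnak et al., 1998). The preimages of these cells are finitely many locally closed sets covering $U$, so one of them has nonempty interior. On a smaller ball, then, $C$ is analytic and one of its columns $\eta$ never vanishes.

Both $C$ and $\nabla^2g$ are positive semidefinite, and $\langle C,\nabla^2g\rangle=0$. It follows that $\nabla^2g\,\eta=0$. In a flow box for $\eta$, the gradient $\nabla g$ therefore agrees almost everywhere with a function that is constant along flow lines. By Fubini's theorem, $g$ has equal gradients at two distinct points. This contradicts strict convexity and proves the claim.

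Hence (2) has an analytic solution $u$ near $r_0$ with positive definite Hessian. Apply Theorem 5 to $u$ on a small $\mathcal T_{\delta'}(r_0)\subseteq\mathcal T_\delta$. The resulting score is analytic and elicits the restriction of $\Gamma$. Its Hessian at a truthful report is $-\nabla^2u\,M$. This matrix is invertible, and it is negative semidefinite by the proof of Theorem 5, so it is negative definite. The analytic changes of variables in Section 2.1 and Lemma 3 preserve these conclusions. ■
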